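\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Worst-Case Wyner's Common Information of Log-Concave Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wyner's common information is the cost of making two random variables conditionally independent, and its relaxation allows $\gamma$ nats of dependence to remain. We study how far these quantities can exceed the mutual information for two $d$-dimensional vectors with a jointly log-concave density. For $1\le\gamma\le d/e$, the largest excess is $\frac d2\log\frac d\gamma$, up to an error $O(d+d\log\log\frac d\gamma)$. For $\gamma=0$, it is $d\log d+O(d)$. Thus, to leading order, one nat of remaining dependence halves the worst-case excess. The same expressions give the worst-case error of the Gaussian formula on this class. The upper bound for $\gamma>0$ needs no smoothness and comes from an interactive protocol.
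\end{abstract}

\section{Introduction}
One way to quantify what two random variables share is to ask how much must be revealed before their dependence disappears. Wyner \cite{Wyner} formalized this question, together with a relaxation of it, which we write as in \cite{SG19}:
\begin{align}
C_\gamma(X;Y)=\inf_{W:\,I(X;Y|W)\le\gamma} I(X,Y;W).
\end{align}
Wyner's common information is $C=C_0$. For finite alphabets, $C_\gamma$ is the least common rate in the Gray--Wyner network when the total rate may exceed the joint entropy by $\gamma$. Replacing $I(X,Y;W)$ by $H(W)$ at $\gamma=0$ gives the common entropy $G(X;Y)\ge C(X;Y)$, which governs the exact distributed simulation of one sample \cite{KLE}.

Formulas are available for Gaussian scalars and vectors \cite{XLC,SC,SG19} and for additive Gaussian channels \cite{YC}, but the computation is NP-hard already for finite alphabets \cite{BV}. One therefore looks for bounds. For scalar pairs with a density and finite variances, Sula and Gastpar \cite{SG21} proved that $C_\gamma(X;Y)$ is at least
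\begin{align}\label{eq:SG}
C_\gamma(X_g;Y_g)+h(X,Y)-h(X_g,Y_g),
\end{align}
where $(X_g,Y_g)$ is Gaussian with the same covariance. They asked for a bound for vectors with arbitrary dependence among the coordinates. In the other direction, Li and El Gamal \cite{LE} showed that $G$ is within $24$ bits of $I(X;Y)$ for log-concave scalar pairs. Their bound for many terminals can be applied to the $2d$ coordinates of a vector pair, but it then has an additive term of order $d^2$.

In this paper, we treat the vector problem for all log-concave densities. We bound $C_\gamma-I(X;Y)$ from above, and we match the leading term by examples for $\gamma=0$ and for $1\le\gamma\le d/e$. For Gaussian vectors this difference is at most $d\log 2$, and log-concave vectors have the entropy of their Gaussian counterparts up to $O(d)$ \cite{BM,KL}. One might thus expect (\ref{eq:SG}) to be accurate up to $O(d)$. Our results show that, uniformly over the class and for $\gamma\le d$, this holds only when $\gamma$ is proportional to $d$, and that it does hold in that case.

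The main work is the upper bound for $\gamma>0$. We take $W$ to be the transcript of a conversation between the holders of $X$ and $Y$, as in interactive key generation \cite{Tyagi,LCV}. Alice reveals $X$ in Gaussian noise of variance about $\gamma/d$. This would suffice if the Fisher information were $O(d)$, but for a log-concave density it may be infinite. Bob therefore names a small subspace that accounts for most of the remaining dependence, Alice refines her description there, and the exchange is repeated. The difficulty is that naming even one arbitrary direction costs order $d$ nats. We show that all the required subspaces together can be named with $O(d)$ nats.

Alice's messages are a form of Eldan's stochastic localization \cite{Eldan13}, which was used for low-information decompositions in \cite{Eldan20,EM}. The idea that a set of gradients of low complexity leads to such a decomposition appears in \cite{Eldan18,Austin}. These works measure the remaining dependence by covariances or transport distances, whereas we must control a mutual information.

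Our notation is as follows. Logarithms are natural, and $c$ is an absolute constant that may change from line to line. The vectors $N,N'$ are standard Gaussian and independent of everything introduced before them. A \emph{body} is an origin-symmetric compact convex set $K$ with nonempty interior. Its norm is $\|\cdot\|_K$, and the dual norm is $\|\theta\|_{K^\circ}=\max_{x\in K}\langle x,\theta\rangle$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $B^d$ for the unit ball, $P_E$ for the orthogonal projection onto $E$, and $P_E^\perp=I_d-P_E$.

\section{Main Result}
A \emph{log-concave pair of dimension $d$} is a pair $(X,Y)$ with a log-concave density on $\R^d\times\R^d$. Every pair satisfies $C_\gamma(X;Y)\ge I(X;Y)-\gamma$ \cite{SG19}. Our main result goes in the other direction.

\begin{theorem}\label{thm:relaxed}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] For $0<\gamma\le d/e$, every log-concave pair of dimension $d$ satisfies
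\begin{align}\label{eq:main}
C_\gamma(X;Y)\le I(X;Y)+\frac d2\log\frac d\gamma+17\,d\log\log\frac d\gamma+cd .
\end{align}
\item[(b)] For each $1\le\gamma\le d$, some log-concave pair of dimension $d$ satisfies
\begin{align}
C_\gamma(X;Y)\ge I(X;Y)+\frac d2\log\frac d\gamma-cd .
\end{align}
\end{enumerate}
\end{theorem}

Without the relaxation, the leading term is twice its value at $\gamma=1$.

\begin{theorem}\label{thm:exact}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] Every log-concave pair of dimension $d$ satisfies
\begin{align}
C(X;Y)\le G(X;Y)\le I(X;Y)+d\log d+cd .
\end{align}
\item[(b)] Some log-concave pair of dimension $d$ satisfies $C(X;Y)\ge I(X;Y)+d\log d-cd$.
\end{enumerate}
\end{theorem}

Both lower bounds are proved in Section \ref{sec:ball}. The upper bounds are proved in Sections \ref{sec:relaxed} and \ref{sec:exact}.

\begin{remark}\label{rem:gauss}
Both theorems remain true if $I(X;Y)$ is replaced by $C_\gamma(X_g;Y_g)$ or by (\ref{eq:SG}). Indeed, the slicing theorem of Klartag and Lehec \cite{KL}, in the entropic form of \cite{BM}, says that $0\le h(Z_g)-h(Z)\le cn$ for every $Z$ with a log-concave density on $\R^n$. Applying it to $X$, $Y$ and $(X,Y)$ gives $|I(X;Y)-I(X_g;Y_g)|\le cd$. Moreover, if $\rho_i$ are the canonical correlations, then by \cite{SG19}
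\begin{align}
-\gamma\le C_\gamma(X_g;Y_g)-I(X_g;Y_g)\le\sum_{i=1}^d\log(1+\rho_i)\le d\log2 .
\end{align}
So the three quantities agree up to $cd$ when $\gamma\le d$. The slicing theorem is not used in the proofs below.
\end{remark}

\begin{remark}
Per coordinate, (\ref{eq:main}) does not depend on the dimension. A small remaining dependence $\eps$ per coordinate costs at most $\frac12\log\frac1\eps+O(\log\log\frac1\eps)$ per coordinate beyond the mutual information. The protocol uses $O(\log^4\frac1\eps)$ rounds.
\end{remark}

\section{Additive Uniform-Ball Distributions}\label{sec:ball}
Consider the log-concave pair of dimension $m$ given by
\begin{align}\label{eq:ball}
X\sim\mathcal N(0,I_m),\qquad Y=X+U,
\end{align}
where $U$ is uniform on $\sqrt m B^m$ and independent of $X$. This ball contains $[-1,1]^m$, so $0\le h(U)\le cm$. Consequently
\begin{align}\label{eq:ballbasic}
h(X,Y)\ge0,\qquad I(X;Y)=h(Y)-h(U)\le\tfrac m2\log(4\pi e).
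\end{align}
Both lower bounds use the fact that $U$ is close to the boundary of the ball. The slack $s(x,y)=m-|x-y|^2$ satisfies
\begin{align}\label{eq:slack}
s(X,Y)\ge0,\qquad \E\, s(X,Y)=\frac{2m}{m+2}\le2 .
\end{align}

\subsection{Lower Bound without Relaxation}
We use the arbitrary-coupling argument of Yu and Tan \cite{YT} together with Fathi's inequality \cite{Fathi}. Yu \cite{Yu} combined these to find the exact common information of Gaussian sources. Here the support constraint makes them apply to Wyner's quantity itself. In terms of entropies, Fathi's inequality says that centered vectors $Z_1,Z_2$ in $\R^m$ with densities and finite second moments satisfy
\begin{align}\label{eq:fathi}
h(Z_1)+h(Z_2)\le m\log(2\pi)+\sup\E\langle Z_1,Z_2\rangle ,
\end{align}
where the supremum is over all couplings.

Let $X-W-Y$ with $I(X,Y;W)<\infty$. Condition on $W=w$, and let $a,b$ be the conditional means of $X,Y$. For almost every $w$, the product of the two conditional supports lies in the closed set $\{s\ge0\}$. Hence every coupling $\pi$ of the two conditional laws satisfies
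\begin{align}
0\le\E_\pi s(X,Y)=\E[s(X,Y)|W=w]-2\,\E_\pi\langle X-a,\,b-Y\rangle .
\end{align}
Applying (\ref{eq:fathi}) to $Z_1=m(X-a)$ and $Z_2=b-Y$ gives
\begin{align}
h(X,Y|W=w)\le m\log\frac{2\pi}m+\frac m2\,\E[s(X,Y)|W=w].
\end{align}
We average over $w$ and use (\ref{eq:ballbasic}) and (\ref{eq:slack}) to get $I(X,Y;W)\ge m\log\frac m{2\pi e}$. With $m=d$, this proves Theorem \ref{thm:exact}(b).

\subsection{Lower Bound with Relaxation}
Now the support need not contain any product set associated with $W$. We use instead that $|X-Y|^2$ cannot be confined to a narrow window if $X$ and $Y$ are nearly independent and both have large entropy. A related principle underlies the Gap-Hamming lower bound \cite{CR}.

\begin{lemma}\label{lem:ball}
For the pair (\ref{eq:ball}) and every $W$,
\begin{align}
I(X,Y;W)+m\,I(X;Y|W)\ge\frac m2\log m-cm .
\end{align}
\end{lemma}
\begin{IEEEproof}
We may assume that $m\ge2$ and that the left side is finite. Then $h(X|W)$ and $h(Y|X,W)$ are finite. Given $(X,W)$, draw $Y_0,\dots,Y_m$ independently from the conditional density $f$ of $Y$. Let $B$ be the matrix with rows $Y_i-Y_0$, $1\le i\le m$, and let $S_i=s(X,Y_i)-s(X,Y_0)$. The vector $S$ equals $2BX$ plus a function of $Y_0,\dots,Y_m$. Thus
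\begin{align}
h(X|W)-(m+1)I(X;Y|W)&\le h(X|W,Y_0,\dots,Y_m)\label{eq:b1}\\
&=h(S|W,Y_0,\dots,Y_m)-\E\log|\det 2B|\label{eq:b2}\\
&\le cm-\E\log|\det B|,\label{eq:b3}
\end{align}
where (\ref{eq:b1}) follows from the conditional independence of the $Y_i$, (\ref{eq:b2}) is a linear change of variables, and (\ref{eq:b3}) follows from $\E|S_i|\le4$.

Given $(X,W,Y_0)$, the rows of $B$ are i.i.d., with a translate of $f$ as density. Replacing this density by its symmetric decreasing rearrangement can only increase $\PP(|\det B|\le t)$, for every $t$. This is Christ's form of the Rogers--Brascamp--Lieb--Luttinger inequality \cite{Christ,PP}. It applies because, in every orthonormal basis, $\{|\det B|\le t\}$ is convex and symmetric in one column when the others are fixed. Let $Y^*$ have the rearranged density, and let $\Omega$ have independent rows uniform on the unit sphere. Then, conditionally on $(X,W,Y_0)$,
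\begin{align}\label{eq:b4}
\E\log|\det B|\ge m\,\E\log|Y^*|+\E\log|\det\Omega|\ge m\,\E\log|Y^*|-2m .
\end{align}
For the last step, $(\det\Omega)^2$ is a product of $\mathrm{Beta}(\frac k2,\frac{m-k}2)$ variables, $1\le k<m$, and the $k$th has expected logarithm at least $\log\frac km-\frac2k$.

The vector $Y^*$ has entropy $h(f)$ and lies in $\sqrt mB^m$. On this ball, $(\sqrt m/|y|)^{m-1}/(m\vol(\sqrt mB^m))$ is a probability density. Bounding entropy by cross-entropy gives
\begin{align}\label{eq:b5}
h(f)\le(m-1)\,\E\log(|Y^*|/\sqrt m)+cm .
\end{align}
By (\ref{eq:b4}), (\ref{eq:b5}) and averaging, $\E\log|\det B|\ge\frac m2\log m+\frac m{m-1}h(Y|X,W)-cm$. Insert this in (\ref{eq:b3}), multiply by $\frac{m-1}m$, and add the inequality $\frac1mh(X|W)\le\frac12\log(2\pi e)$. The result is
\begin{align}
h(X,Y|W)\le m\,I(X;Y|W)-\frac{m-1}2\log m+cm ,
\end{align}
and $h(X,Y)\ge0$ finishes the proof.
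\end{IEEEproof}

To prove Theorem \ref{thm:relaxed}(b), write $d=m_1+\dots+m_k$ with $k=\lceil\gamma\rceil$ and the $m_i$ as equal as possible. Then $\frac d{4\gamma}\le m_i\le\frac{2d}\gamma$. Let $(X,Y)$ consist of $k$ independent pairs $(X_i,Y_i)$ of the form (\ref{eq:ball}), of dimensions $m_i$. Suppose that $I(X;Y|W)\le\gamma$, and put $W_i=(W,X^{i-1},Y^{i-1})$. The chain rule gives
\begin{align}
I(X,Y;W)=\sum_iI(X_i,Y_i;W_i),\qquad \sum_iI(X_i;Y_i|W_i)\le\gamma .
\end{align}
By Lemma \ref{lem:ball}, $I(X,Y;W)\ge\frac d2\log\frac d{4\gamma}-2d-cd$. Since $I(X;Y)\le cd$, the claim follows.

\subsection{Example}
The single pair (\ref{eq:ball}) with $m=d$ serves for both $\gamma=0$ and $\gamma=1$. Together with the upper bounds, we obtain
\begin{align}
C(X;Y)=d\log d+O(d),\qquad C_1(X;Y)=\big(\tfrac12+o(1)\big)\,d\log d .
\end{align}
By contrast, $C(X_g;Y_g)=O(d)$, although by Stirling's formula the divergence of the pair from its Gaussian counterpart is only $\frac12\log d+O(1)$.

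\section{Proof of Theorem \ref{thm:relaxed}(a)}\label{sec:relaxed}
Put $\eps=\gamma/d$ and $\lambda=\log(1/\eps)$. Since $C_\gamma$ is nonincreasing in $\gamma$, we may assume that $\lambda$ exceeds a large absolute constant.

\subsection{Preliminary}
We use the following classical results.
\begin{enumerate}
\item[(F1)] A log-concave density $e^{-V}$ on $\R^n$ has entropy between $\min V$ and $\min V+n$ \cite{BM}.
\item[(F2)] Let $g$ have density proportional to $e^{-V_0(x)-|x|^2/2}$ with $V_0$ convex. Then $\Var\phi(g)\le\E|\nabla\phi(g)|^2$ for smooth $\phi$ \cite{BL}, and $\E\phi(g-\E g)\le\E\phi(N)$ for convex $\phi$ \cite{Harge}.
\item[(F3)] For closed $A$, Talagrand's transport inequality \cite{Tal} gives $\E\,\mathrm{dist}(N,A)^2\le-2\log\PP(N\in A)$.
\item[(F4)] For every body $L\subset\R^d$ there is a centered ellipsoid $\mathcal E$ with the following property. For all $t\ge1$, at most $e^{cd/t}$ translates of $tL$ cover $\mathcal E$, and at most $e^{cd/t}$ translates of $t\mathcal E$ cover $L$ \cite[Ch.~7]{Pisier}.
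\item[(F5)] Let $K\subset\R^d$ be a body with $\mathcal E\subset K\subset b\,\mathcal E$ for a centered ellipsoid $\mathcal E$, and let $k=c(1+\log b)$. For measurable $\zeta:\R^d\to K$, the matrix $B=\E[\zeta(N)N^\T]$ satisfies $\E\|BN\|_K^2\le k^2$. Moreover, some invertible $A$ satisfies $\E\|AN\|_K^2=1$ and $\E\|A^{-\T}N\|_{K^\circ}\le kd$. These are Pisier's $K$-convexity bound and the theorem of Figiel and Tomczak-Jaegermann \cite[Ch.~2--3]{Pisier}.
\item[(F6)] For a body $K\subset\R^d$, Urysohn's inequality gives $\vol(K)^{1/d}\le\frac cd\E\|N\|_{K^\circ}$. For every matrix $B$ and $q\ge2$, $(\E\|BN\|_K^q)^{1/q}\le c\sqrt q\,(\E\|BN\|_K^2)^{1/2}$ \cite{Pisier}.
\end{enumerate}

The next lemma provides one body $L$, not depending on $y$, along which the density can be shifted slightly in $x$ with little loss. Log-concave densities are taken to be upper semicontinuous.

\begin{lemma}\label{lem:body}
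For a log-concave pair with density $p$, there are a body $L$ and a point $x_0$ such that
\begin{align}
&\log\vol(L)\ge h(X|Y)-9d,\label{eq:L1}\\
&\iint\inf_{u\in L}p(x+tu,y)\,dx\,dy\ge1-10dt\quad\text{for all }t>0,\label{eq:L2}\\
&-\log p_X\le h(X)+4d\quad\text{on }x_0+L.\label{eq:L3}
\end{align}
\end{lemma}

With its help, we smooth the source slightly and choose coordinates.

\begin{lemma}\label{lem:normal}
There are a body $K$ and a vector $\tilde X$, obtained from $X$ by adding independent nondegenerate Gaussian noise and applying an invertible linear map, with the following properties. Write $e^{-V}$ for the density of $(\tilde X,Y)$ and $\xi=\nabla_xV(\tilde X,Y)$.
\begin{enumerate}
\item[(i)] $I(X;Y|\tilde X)\le\gamma/2$.
\item[(ii)] $\nabla_x^2V\succeq0$ and $\tr\nabla_x^2V\le4d\eps^{-8}$.
\item[(iii)] $\E\|N\|_K^2=1$, and (F5) applies to $K$ with $k\le c\lambda$.
\item[(iv)] $\E\|\xi\|_{K^\circ}\le11d$ and $\E\|\xi\|_{K^\circ}^2\le4d^2\eps^{-8}$.
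\item[(v)] $I(\tilde X;\tilde X+N|Y)\le d\log\lambda+cd$.
\end{enumerate}
\end{lemma}

Lemmas \ref{lem:body} and \ref{lem:normal} are proved in Appendices \ref{app:body} and \ref{app:normal}.

\subsection{Alice's Message}
Throughout the protocol, the conditional law of $\tilde X$ given $Y=y$ and the transcript has the form
\begin{align}\label{eq:post}
\nu(dx)\propto\exp\Big(-V(x,y)-\tfrac12(x-z)^\T R(x-z)\Big)dx,
\end{align}
where $z$ and $R\succeq I_d$ are functions of the transcript. In this subsection $y,z,R$ are fixed and $\tilde X\sim\nu$. Define
\begin{align}
&\eta=\E\xi,\qquad \Lambda=R-R\Cov(\tilde X)R,\qquad Q=\Lambda+\eta\eta^\T,\qquad T=\Lambda R^{-1/2},\\
&D=D\big(\nu\,\|\,\mathcal N(z,R^{-1})\big),\qquad \Delta=h\big(\mathcal N(z,R^{-1})\big)-h(\nu),\qquad \Phi=D+\Delta .
\end{align}
The protocol will make $\Phi$ small. Put $g=R^{1/2}(\tilde X-z)$ and $M=I_d-\Cov(g)=R^{-1/2}\Lambda R^{-1/2}$. By (F2), $0\preceq M\preceq I_d$, so $\Lambda\succeq0$ and $\Delta\ge0$. Integration by parts gives $\E[(\xi+R(\tilde X-z))\phi(\tilde X)]=\E\nabla\phi(\tilde X)$. Taking for $\phi$ a constant, the coordinates of $\tilde X$, and the coordinates of $\xi$, we get
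\begin{align}\label{eq:ibp}
\E g=-R^{-1/2}\eta,\qquad T=\E[\xi\,(g-\E g)^\T],\qquad \Lambda=\E\nabla_x^2V-\Cov(\xi).
\end{align}

Let $\Gamma$ be an orthogonal projection commuting with $R$, and let $\delta>0$. Alice's message is
\begin{align}\label{eq:O}
O=\sqrt\delta\,\Gamma g+N .
\end{align}
Given $O$, the law of $\tilde X$ again has the form (\ref{eq:post}), with
\begin{align}\label{eq:update}
R'=R(I_d+\delta\Gamma),\qquad z'=z+\tfrac{\sqrt\delta}{1+\delta}R^{-1/2}\Gamma O .
\end{align}
Primes denote the quantities attached to this new law.

\begin{lemma}\label{lem:step}
For $0<\delta\le1$,
\begin{align}
\E Q'&\preceq(1+4\delta^2)Q+2\delta\,TT^\T,\label{eq:stepQ}\\
\E\Phi'&\le\Phi-\tfrac\delta4\tr(\Gamma R^{-1}Q),\label{eq:stepPhi}\\
\Phi&\le10\lambda\tr(R^{-1}Q)+4d\eps^2.\label{eq:PhiQ}
\end{align}
\end{lemma}
\begin{IEEEproof}
The last identity in (\ref{eq:ibp}) and the law of total covariance give $\E\Lambda'=\Lambda+\Cov(\eta')$. Hence $\E Q'=Q+2\Cov(\eta')$. We claim that for every $\delta>0$,
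\begin{align}\label{eq:cov}
\Cov(\eta')\preceq\delta\Lambda\qquad\text{and}\qquad\Cov(\eta')\preceq\delta\,TT^\T+2\delta^2\Lambda .
\end{align}
The second bound implies (\ref{eq:stepQ}).

To prove the claim, consider the bilinear form $\mathcal B(\phi_1,\phi_2)=\E\langle\nabla\phi_1,\nabla\phi_2\rangle-\Cov(\phi_1,\phi_2)$ on functions of $g$. It is positive semidefinite by (F2). For linear functions $\ell_v=\langle v,\cdot\rangle$ we have $\mathcal B(\ell_v,\ell_w)=v^\T Mw$. Fix $v$ and put
\begin{align}
f=\langle v,R^{-1/2}\xi\rangle,\qquad\psi(O)=\E[f|O],\qquad\phi(g)=\E[\psi(O)|g],\qquad\omega=\Var\psi(O).
\end{align}
Since $f$ is a Lipschitz function of $g$, so is $\psi$ of $O$ by (F2), and $\phi$ is smooth with bounded derivatives. Integration by parts gives
\begin{align}
\omega=\Cov(f,\phi)=\E\langle v,\nabla\phi\rangle-\Cov(\ell_v,\phi)=\mathcal B(\ell_v,\phi).
\end{align}
Next, $\nabla\phi=\sqrt\delta\,\Gamma\,\E[\psi N|g]$ and $\nabla^2\phi=\delta\,\Gamma\,\E[\psi\,(NN^\T-I_d)|g]\,\Gamma$. Bessel's inequality for the Hermite polynomials of degrees one and two therefore yields
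\begin{align}\label{eq:bessel}
\frac1\delta\E|\nabla\phi|^2+\frac1{2\delta^2}\E|\nabla^2\phi|^2\le\E\Var(\psi|g)\le\omega .
\end{align}
The Cauchy--Schwarz inequality for $\mathcal B$ gives $\omega^2\le v^\T Mv\cdot\delta\omega$, that is, $\omega\le\delta\,v^\T Mv$. For the sharper bound, let $w=\E\nabla\phi$ and $\phi_2=\phi-\ell_w$. By (F2), $\mathcal B(\phi_2,\phi_2)\le\E|\nabla\phi-w|^2\le\E|\nabla^2\phi|^2$. So
\begin{align}
\omega=v^\T Mw+\mathcal B(\ell_v,\phi_2)
&\le|Mv|\,|w|+\big(v^\T Mv\cdot\E|\nabla^2\phi|^2\big)^{1/2}\\
&\le\big(\delta|Mv|^2+2\delta^2v^\T Mv\big)^{1/2}\omega^{1/2},
\end{align}
where the last step follows from (\ref{eq:bessel}). Since $\omega=\Var\langle v,R^{-1/2}\eta'\rangle$, both parts of (\ref{eq:cov}) follow.

We turn to (\ref{eq:stepPhi}). The maximum entropy bound gives $I(g;O)\le\frac12\log\det(I_d+\delta\Gamma(I_d-M)\Gamma)$, and so
\begin{align}
\E\Delta'-\Delta&=I(g;O)-\tfrac12\log\det(I_d+\delta\Gamma)\\
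&\le\tfrac12\log\det\big(I_d-\tfrac\delta{1+\delta}\Gamma M\Gamma\big)\le-\tfrac\delta4\tr(\Gamma M).
\end{align}
The chain rule for divergence gives
\begin{align}
D-\E D'=D\big(p_O\,\|\,\mathcal N(0,I_d+\delta\Gamma)\big)\ge\frac{|\E O|^2}{2(1+\delta)}\ge\tfrac\delta4|\Gamma\E g|^2 .
\end{align}
As $\tr(\Gamma M)+|\Gamma\E g|^2=\tr(\Gamma R^{-1}Q)$, this proves (\ref{eq:stepPhi}).

Finally, let $M_s$ be the value of $M'$ for $\Gamma=I_d$ and $\delta=s$, where $s>0$ is arbitrary. The minimum mean-square error in estimating $g$ from $\sqrt s\,g+N$ is $(d-\E\tr M_s)/(1+s)$. The I-MMSE formula for differential entropy \cite{GSV} thus reads
\begin{align}
2\Delta=\int_0^\infty\frac{\E\tr M_s}{1+s}\,ds .
\end{align}
The first bound in (\ref{eq:cov}) gives $\E M_s\preceq M$. Lemma \ref{lem:normal}(ii), (\ref{eq:ibp}) and $R\succeq I_d$ give $\tr M_s\le4d\eps^{-8}/(1+s)$. Splitting the integral at $1+s=\eps^{-10}$, we get $2\Delta\le10\lambda\tr M+4d\eps^2$. Since $D=\Delta+\frac12(|\E g|^2-\tr M)$, (\ref{eq:PhiQ}) follows.
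\end{IEEEproof}

\subsection{Bob's Message}
By (\ref{eq:stepQ}), the growth of $Q$ is, to first order in $\delta$, due to $TT^\T$. Bob knows $T$, and his task is to name a subspace outside which $T$ is small. We first show that $T$ maps Gaussian vectors into a moderate multiple of $dK^\circ$ on average, whatever the earlier messages were.

\begin{lemma}\label{lem:T}
Suppose that the conditional law of $\tilde X$ given $(Y,W)$ has the form (\ref{eq:post}), and let $T$ be the corresponding random matrix. Then $\E\|TN\|_{K^\circ}\le ad$, where $a=c\lambda^{3/2}$.
\end{lemma}
\begin{IEEEproof}
Condition on $(Y,W)$. Choose a measurable $\zeta:\R^d\to K$ with $\langle\zeta(x),Tx\rangle=\|Tx\|_{K^\circ}$, and let $B=\E[\zeta(N)N^\T]$. With $q=\lambda$ and $q'=q/(q-1)$,
\begin{align}
\E\|TN\|_{K^\circ}=\tr(TB^\T)&=\E_\nu\langle\xi,B(g-\E_\nu g)\rangle\label{eq:T1}\\
&\le\big(\E_\nu\|\xi\|_{K^\circ}^{q'}\big)^{1/q'}\big(\E\|BN\|_K^q\big)^{1/q}\label{eq:T2}\\
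&\le c\lambda^{3/2}\big(\E_\nu\|\xi\|_{K^\circ}^{q'}\big)^{1/q'},\label{eq:T3}
\end{align}
where (\ref{eq:T1}) follows from (\ref{eq:ibp}), (\ref{eq:T2}) from H\"older's inequality and (F2), and (\ref{eq:T3}) from (F5) and (F6). Now average over $(Y,W)$ with Jensen's inequality. Interpolation between the two bounds of Lemma \ref{lem:normal}(iv) gives
$(\E\|\xi\|_{K^\circ}^{q'})^{1/q'}\le(11d)^{1-2/\lambda}(2d\eps^{-4})^{2/\lambda}\le11e^8d$.
\end{IEEEproof}

The next lemma shows that one noisy sample of $TN$ identifies a suitable subspace. Its first step is the usual risk bound for soft thresholding in a general norm; see \cite{BTR}.

\begin{lemma}\label{lem:subspace}
Let $K$ be a body with $\E\|N\|_K^2\le1$, and let $a>0$ and $\kappa\ge2$. There is a map $F$ from $\R^d$ to subspaces of $\R^d$, depending only on $(K,a,\kappa)$, with the following property. If $T$ is a bounded random $d\times d$ matrix with $\E\|TN\|_{K^\circ}\le ad$, then $S=TN+a\kappa^3N'$ satisfies
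\begin{align}
I(TN;S)\le\frac{12d}{\kappa^2},\qquad\E\dim F(S)\le\frac{6d}\kappa,\qquad\E\tr\big(P_{F(S)}^\perp TT^\T\big)\le2a^2\kappa^4d .
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\theta=TN$ and $\tau=a\kappa^3$. Let $\Pi$ be the nearest-point map onto $\kappa\tau K$. It is the $1$-Lipschitz gradient of a convex function, so almost everywhere it has a symmetric Jacobian with $0\preceq A(s)\preceq I_d$. Let $F(s)$ be the span of the eigenvectors of $A(s)$ with eigenvalues below $\frac12$. Then
\begin{align}\label{eq:F}
\dim F(s)\le2\tr(I_d-A(s)),\qquad P_{F(s)}^\perp\preceq2A(s).
\end{align}

Estimate $\theta$ by $\hat\theta=S-\Pi(S)$. The error is $e=\hat\theta-\theta=\tau N'-\Pi(S)$. Let $U$ be the point of $\kappa K$ nearest to $N'$. By Markov's inequality and (F3), $\E|N'-U|^2\le4/\kappa^2$. The projection property gives $\langle\hat\theta,\tau U-\Pi(S)\rangle\le0$, and therefore
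\begin{align}
|e|^2=\tau\langle e,N'-U\rangle+\langle\hat\theta-\theta,\tau U-\Pi(S)\rangle\le\tfrac12|e|^2+\tfrac{\tau^2}2|N'-U|^2+2\kappa\tau\|\theta\|_{K^\circ}.
\end{align}
It follows that
\begin{align}\label{eq:risk}
\E|e|^2\le4\tau^2/\kappa^2+4\kappa\tau ad\le8d\tau^2/\kappa^2 .
\end{align}
The same argument applies at every noise level $t\ge\tau$, with $(t/a)^{1/3}$ in place of $\kappa$. The I-MMSE relation \cite{GSV} gives
\begin{align}
I(\theta;S)=\int_\tau^\infty\mathrm{mmse}(\theta\,|\,\theta+tN')\frac{dt}{t^3}\le\int_\tau^\infty8d\Big(\frac at\Big)^{2/3}\frac{dt}t=\frac{12d}{\kappa^2}.
\end{align}
Gaussian integration by parts, first in $N'$ and then in $N$, gives
\begin{align}
\tau\,\E\tr(I_d-A(S))&=\E\langle e,N'\rangle\le3d\tau/\kappa,\\
\E\tr\big(A(S)TT^\T\big)&=\E\langle\Pi(S),\theta\rangle\le\kappa\tau\,ad=a^2\kappa^4d,
\end{align}
where the first inequality follows from (\ref{eq:risk}) and the second from $\Pi(S)\in\kappa\tau K$. Now apply (\ref{eq:F}).
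\end{IEEEproof}

\subsection{Upper Bound on Relaxed Wyner's Common Information}
Take $a$ from Lemma \ref{lem:T}, and set $\delta=\lambda^{-2}$ and $\kappa=\lambda^6$. Let $J_1$ be the least integer with $r:=(1+\delta)^{J_1}\ge\lambda^{31}/\eps$, and let $J=J_1+\lceil80\lambda^4\rceil$. Then $J\le c\lambda^4$.

Alice holds $\tilde X$ and Bob holds $Y$. Alice first sends $z_0=\tilde X+N$, and they set $R_0=I_d$ and $E_0=\{0\}$. Round $j$, for $0\le j<J$, uses fresh noise and has two steps.
\begin{enumerate}
\item Bob computes $T_j$ from $(Y,z_j,R_j)$ and sends $S_j=T_jN+a\kappa^3N'$. Both set $E_{j+1}=E_j+F(S_j)$.
\item Alice sends $O_j$ as in (\ref{eq:O}), with $\Gamma_j=I_d$ if $j<J_1$ and $\Gamma_j=P_{E_j}$ otherwise. Both obtain $(z_{j+1},R_{j+1})$ from (\ref{eq:update}).
\end{enumerate}
Let $W_j$ be the transcript before round $j$, and let $W=W_J$. The subspaces $E_j$ are nested, so $\Gamma_j$ commutes with $R_j$, and
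\begin{align}\label{eq:Rperp}
P_{E_j}^\perp R_j^{-1}=r^{-1}P_{E_j}^\perp\qquad\text{for }j\ge J_1 .
\end{align}
Given $(Y,W_j)$, the message $S_j$ is independent of $\tilde X$. By induction, the law of $\tilde X$ given $(Y,W_j)$, and also given $(Y,W_j,S_j)$, is (\ref{eq:post}) with parameters $(z_j,R_j)$.

\emph{Outside the subspace.} Let $u_j=\E\tr(P_{E_j}^\perp Q_j)$. Since $\Lambda_0\preceq I_d$ and $\eta_0=\E[N|Y,z_0]$, we have $u_0\le2d$. The projection $P_{E_{j+1}}^\perp$ is determined before $O_j$ is sent, and it is dominated by both $P_{E_j}^\perp$ and $P_{F(S_j)}^\perp$. The matrix $T_j$ is bounded by Lemma \ref{lem:normal}(ii) and (\ref{eq:ibp}). So (\ref{eq:stepQ}) and Lemmas \ref{lem:T} and \ref{lem:subspace} give
\begin{align}
u_{j+1}\le(1+4\delta^2)u_j+4\delta a^2\kappa^4d .
\end{align}
As $\delta^2J\le c$, we conclude that
\begin{align}\label{eq:u}
u:=\max_{j\le J}u_j\le c\,(d+\delta Ja^2\kappa^4d)\le c\lambda^{29}d .
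\end{align}

\emph{The remaining dependence.} Let $\varphi_j=\E\Phi_j$. This sequence is nonincreasing by (\ref{eq:stepPhi}), and $\varphi_0\le c\lambda d$ by (\ref{eq:PhiQ}). Put $\beta=4d\eps^2+10\lambda u/r$. For $j\ge J_1$,
\begin{align}
\varphi_{j+1}&\le\varphi_j-\frac\delta4\Big(\E\tr(R_j^{-1}Q_j)-\frac ur\Big)\label{eq:d1}\\
&\le\varphi_j-\frac\delta{40\lambda}(\varphi_j-\beta),\label{eq:d2}
\end{align}
where (\ref{eq:d1}) follows from (\ref{eq:stepPhi}) and (\ref{eq:Rperp}), and (\ref{eq:d2}) from (\ref{eq:PhiQ}). Since $\delta(J-J_1)/(40\lambda)\ge2\lambda$, (\ref{eq:u}) and the choice of $r$ give
\begin{align}
\varphi_J\le\beta+\eps^2\varphi_0\le c\lambda d\eps^2+cd\eps/\lambda\le\gamma/2
\end{align}
for large $\lambda$. The law $\mathcal N(z_J,R_J^{-1})$ depends only on $W$, so $I(\tilde X;Y|W)\le\E D_J\le\varphi_J$. Moreover, $X-(\tilde X,Y)-W$ is a Markov chain, so $I(X;Y|\tilde X,W)\le I(X;Y,W|\tilde X)=I(X;Y|\tilde X)$. With Lemma \ref{lem:normal}(i),
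\begin{align}
I(X;Y|W)\le I(\tilde X;Y|W)+I(X;Y|\tilde X,W)\le\gamma .
\end{align}

\emph{The cost.} Data processing and the chain rule give
\begin{align}\label{eq:cost}
I(X,Y;W)\le I(\tilde X,Y;W)\le I(X;Y)+I(Y;W|\tilde X)+I(\tilde X;W|Y).
\end{align}
Only Bob's messages contribute to $I(Y;W|\tilde X)$. By Lemma \ref{lem:subspace}, this term is at most $12Jd/\kappa^2\le cd$. Only Alice's messages contribute to $I(\tilde X;W|Y)$. Since $\Cov(g)\preceq I_d$, the message $O_j$ contributes at most $\frac12\log(1+\delta)\,\E\operatorname{rank}\Gamma_j$. Using Lemma \ref{lem:normal}(v) for $z_0$, and $\E\dim E_j\le6Jd/\kappa$, we obtain
\begin{align}
I(\tilde X;W|Y)\le d\log\lambda+cd+\frac d2\log r+\frac{3\delta J^2d}\kappa\le\frac d2\lambda+\frac{33}2\,d\log\lambda+cd .
\end{align}
Inserting both estimates in (\ref{eq:cost}) proves (\ref{eq:main}).

\section{Proof of Theorem \ref{thm:exact}(a)}\label{sec:exact}
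We adapt the dyadic decomposition of \cite{LE}. Only the $x$-space is subdivided, and cubes are replaced by cells shaped by the body $L$ of Lemma \ref{lem:body}.

Let $(X,Y,\Theta)$ be uniform on the set $\{0<\theta<p(x,y)\}$. For $j\ge0$, put $t_j=2^{-j}/d$ and fix a maximal $t_j$-separated subset of $\R^d$ in the norm $\|\cdot\|_L$. Let $\pi_j(x)$ be a nearest point of this set, so that $\|x-\pi_j(x)\|_L\le t_j$. Define
\begin{align}
J=\min\Big\{j\ge0:\Theta<\inf_{u\in L}p(\pi_j(X)+t_ju,Y)\Big\},\qquad W=(\pi_0(X),\dots,\pi_J(X)).
\end{align}
Since $\pi_j(X)+t_jL\subset X+2t_jL$, (\ref{eq:L2}) gives $\PP(J>j)\le20\cdot2^{-j}$. Hence $\E J\le c$ and $H(J)\le c$.

Fix $w=(w_0,\dots,w_j)$. The event $\{W=w\}$ consists of a condition on $x$ and a condition on $(y,\theta)$. The first is that $\pi_i(x)=w_i$ for all $i\le j$. The second is that $j$ is the least index $i$ with $0<\theta<\inf_{u\in L}p(w_i+t_iu,y)$. Together they imply $0<\theta<p(x,y)$. Given $W=w$, the triple is therefore uniform on a product set, and $X-W-Y$ holds.

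We have $\|\pi_{j+1}(X)-\pi_j(X)\|_L\le3t_{j+1}$. By comparison of volumes, $\pi_{j+1}(X)$ takes at most $7^d$ values given $\pi_j(X)$. Thus
\begin{align}\label{eq:HW}
H(W)\le H(J)+H(\pi_0(X))+d\log7\cdot\E J\le H(\pi_0(X))+cd .
\end{align}
Let $\hat X=\pi_0(X)+U$, where $U$ is independent and uniform on $\frac{t_0}2L$. The translates of this set by the values of $\pi_0$ have disjoint interiors, so
\begin{align}\label{eq:Hpi}
H(\pi_0(X))=h(\hat X)-\log\vol(L)+d\log(2d).
\end{align}
Since $\hat X-X\in\frac32L$, the point $\frac25\hat X+\frac35x_0$ lies in $\frac25X+\frac35(x_0+L)$. Bounding entropy by cross-entropy, and using (\ref{eq:L3}) and the convexity of $-\log p_X$, we get
\begin{align}
h(\hat X)+d\log\tfrac25\le-\E\log p_X\big(\tfrac25\hat X+\tfrac35x_0\big)\le h(X)+4d .
\end{align}
Together with (\ref{eq:L1}), (\ref{eq:HW}) and (\ref{eq:Hpi}), this gives $H(W)\le h(X)-h(X|Y)+d\log d+cd$, as claimed.

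\section{Relaxation Below One Nat}
For $0<\gamma<1$, monotonicity places the worst-case excess over log-concave pairs between $\frac d2\log d-cd$ and $d\log d+cd$. By (\ref{eq:main}), the lower value is correct to leading order when $\gamma=d^{-o(1)}$. We have not determined the leading term for smaller positive $\gamma$. We also do not know whether the iterated logarithm in (\ref{eq:main}) is necessary.

\appendices
\section{Proof of Lemma \ref{lem:body}}\label{app:body}
Write $p=e^{-V}$, $p_X=e^{-V_X}$ and $p_Y=e^{-V_Y}$. Let $\mathcal Y=\{V_Y\le\min V_Y+4d\}$, and consider the compact convex set
\begin{align}
\mathcal K=\{(x,y):\ V(x,y)\le\min V+8d,\ \ V_X(x)\le\min V_X+4d,\ \ y\in\mathcal Y\}.
\end{align}
By (F1) and Markov's inequality, each of the three conditions fails with probability at most $\frac14$. So $\mathcal K$ has probability at least $\frac14$. Also by (F1), $\max p\le e^{2d-h(X,Y)}$ and $\vol(\mathcal Y)\le e^{h(Y)+4d}$. By Fubini's theorem, some section $A=\{x:(x,y_0)\in\mathcal K\}$ has $\vol(A)\ge\frac14e^{h(X|Y)-6d}$.

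Since $\int_A\vol(A\cap(2x-A))\,dx=2^{-d}\vol(A)^2$, there is a point $x_0$ for which the body $L=(A-x_0)\cap(x_0-A)$ has volume at least $2^{-d}\vol(A)$. This gives (\ref{eq:L1}), and $x_0+L\subset A$ gives (\ref{eq:L3}).

For (\ref{eq:L2}), we may assume $t<1$. Write $(x,y)=(1-t)(x',y')+t(x_0,y_0)$. For every $u\in L$, convexity gives
\begin{align}
V(x+tu,y)\le(1-t)V(x',y')+tV(x_0+u,y_0)\le V(x',y')+8dt .
\end{align}
The integral in (\ref{eq:L2}) is therefore at least $(1-t)^{2d}e^{-8dt}\ge1-10dt$.

\section{Proof of Lemma \ref{lem:normal}}\label{app:normal}
We begin with an estimate that will be used twice. For a log-concave pair $(X,Y)$, let $p_\sigma$ be the density of $(X+\sigma N,Y)$, and let
\begin{align}\label{eq:score}
\xi_\sigma=-\nabla_x\log p_\sigma(X+\sigma N,Y)=\sigma^{-1}\E[N|X+\sigma N,Y].
\end{align}
Suppose that a body $L$ satisfies
\begin{align}\label{eq:hyp}
\E\|\xi_\sigma\|_{L^\circ}\le11d\quad(\sigma>0),\qquad-\log\PP(N\in tL)\le cd/\sqrt t\quad(t\ge2).
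\end{align}
We claim that then
\begin{align}\label{eq:smooth}
h(X+\sigma N|Y)-h(X|Y)\le cd\,\sigma^{1/3}\qquad(0<\sigma\le1).
\end{align}
Let $\mathcal J=\E|\xi_\sigma|^2$. Splitting $N$ into its nearest point in $tL$ and a remainder, and using (F3), we get
\begin{align}
\sigma\mathcal J=\E\langle\xi_\sigma,N\rangle\le11td+\big(\mathcal J\,cd/\sqrt t\big)^{1/2}.
\end{align}
Hence $\sigma\mathcal J\le22td+cd/(\sigma\sqrt t)$, which is at most $cd\sigma^{-2/3}$ for $t=2\sigma^{-2/3}$. By de Bruijn's identity, $\sigma\mathcal J$ is the derivative of $h(X+\sigma N|Y)$ in $\sigma$. This entropy tends to $h(X|Y)$ as $\sigma\to0$, because the second moments are finite. Integration proves (\ref{eq:smooth}).

Now take $L$ from Lemma \ref{lem:body}. After a linear change of the variable $x$, its ellipsoid in (F4) is $\mathcal E=\sqrt dB^d$. We verify (\ref{eq:hyp}). The infimum of an average is at least the average of the infima, so (\ref{eq:L2}) also holds for $p_\sigma$. Fatou's lemma gives
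\begin{align}\label{eq:ten}
\E\|\xi_\sigma\|_{L^\circ}=\iint\|\nabla_xp_\sigma\|_{L^\circ}\le\liminf_{t\downarrow0}\frac1t\iint\Big(p_\sigma(x,y)-\inf_{u\in L}p_\sigma(x+tu,y)\Big)\le10d .
\end{align}
Next, $\PP(N\in\sqrt t\,\mathcal E)\ge1-1/t$, and $\sqrt t\,\mathcal E$ is covered by at most $e^{cd/\sqrt t}$ translates of $tL$. By Anderson's inequality, no translate has larger Gaussian measure than $tL$. This gives the second part of (\ref{eq:hyp}).

Put $\sigma=\eps^4$ and $X_1=X+\sigma N$. Since $h(X_1)\ge h(X)$, (\ref{eq:smooth}) gives
\begin{align}\label{eq:presmooth}
I(X;Y|X_1)=I(X;Y)-I(X_1;Y)\le h(X_1|Y)-h(X|Y)\le cd\eps^{4/3}\le\gamma/2 .
\end{align}
Let $K_1=(L\cap\mathcal E)+\sigma\mathcal E$, so that $\sigma\mathcal E\subset K_1\subset2\mathcal E$. By (\ref{eq:score}), $\E|\xi_\sigma|^2\le d/\sigma^2$. Together with (\ref{eq:ten}), this yields
\begin{align}\label{eq:K1}
\E\|\xi_\sigma\|_{K_1^\circ}\le11d,\qquad\E\|\xi_\sigma\|_{K_1^\circ}^2\le4d^2\eps^{-8}.
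\end{align}
At most $e^{cd}$ translates of $\mathcal E$ cover $L$, and none meets $L$ in larger volume than $\mathcal E$ does. Hence $\vol(K_1)\ge e^{-cd}\vol(L)$. By (\ref{eq:L1}) and (\ref{eq:presmooth}),
\begin{align}\label{eq:volK}
h(X_1|Y)\le\log\vol(K_1)+cd .
\end{align}

Apply (F5) to $K_1$, with $b=2\eps^{-4}$ and so $k\le c\lambda$. With the resulting matrix $A$, define $\tilde X=A^{-1}X_1$ and $K=A^{-1}K_1$. Then (iii) holds. Since $\xi=A^\T\xi_\sigma$, (i) and (iv) follow from (\ref{eq:presmooth}) and (\ref{eq:K1}).

For (ii), the density $p_\sigma$ is log-concave and is a Gaussian convolution in $x$, so $0\preceq-\nabla_x^2\log p_\sigma\preceq\sigma^{-2}I_d$. Thus $0\preceq\nabla_x^2V\preceq\eps^{-8}A^\T A$. As $K_1\subset2\mathcal E$, we have $\tr A^\T A=\E|AN|^2\le4d\,\E\|AN\|_{K_1}^2=4d$.

For (v), the pair $(\tilde X,Y)$ and the body $K$ also satisfy (\ref{eq:hyp}). The first part holds by (iv), because the vectors (\ref{eq:score}) of this pair are conditional expectations of $\xi$. The second holds by (iii) and Markov's inequality. Therefore
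\begin{align}
h(\tilde X+N|Y)\le h(\tilde X|Y)+cd\le\log\vol(K)+cd\le d\log\lambda+cd,
\end{align}
where the three steps follow from (\ref{eq:smooth}), from (\ref{eq:volK}), and from (F6) with $\E\|N\|_{K^\circ}\le kd$. Subtracting $h(N)\ge0$ proves (v).

\end{document}
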